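\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rf}{R_{\mathrm{free}}}
\newcommand{\Ra}{R_{\mathrm{ack}}}

\begin{document}

\title{Minimax Age of Information for Multiaccess over a Shared Network with Arbitrary Delays and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ source nodes that share a slotted link into a network which may delay, reorder, and drop their status updates. The delay of each slot is arbitrary, but it is fixed in advance and does not depend on the node that uses the slot. Nodes can always send a fresh update, and a policy is compared with the best schedule that knows all delays.
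For identical nodes and no feedback, we determine the optimal competitive ratio for every moment of the age of information (AoI). It is attained by choosing a node uniformly at random. For the average AoI it equals $(1+q)/(1-q)<2.164$, where $q=(1-1/N)^N$, while round-robin has no finite ratio.
For the weighted average AoI without feedback, a memoryless policy is again optimal, and the ratio for the worst weights is $(2+o(1))\ln N/\ln\ln N$. The usual square-root rule can lose a factor of order $N^{1/3}$.
Finally, for every weight vector, instantaneous end-to-end acknowledgements improve the optimal ratio for the average AoI by at most a factor of six.
\end{abstract}

\section{Introduction}
A status update rarely ends its journey at the wireless access point. It continues through a network that the scheduler does not control, where congestion, outages, and route changes determine when it arrives. The \emph{age of information} (AoI) \cite{Kaul12}, the time since the generation of the freshest received update, is measured at the far end of this path. An access policy should therefore keep the age small without relying on a model of the rest of the path.

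Delivery over multiple paths was analyzed with parallel-server queues in \cite{Kam16}, and with general independent delays in \cite{TalakDet}. Kosta, Pappas, Ephremides, and Angelakis \cite{Kosta18} combined path diversity with multiaccess. They compared round-robin, a randomized work-conserving scheduler, and random access, and they simulated round-robin followed by a network with geometric delays. Their stated objective is the minimum age over all policies. Which policy should be used in front of such a network, and how far it is from the optimum, was not determined.

The standard guarantees for age scheduling assume independent erasures. In that setting, a memoryless policy with probabilities given by a square-root rule is within a factor of two of the optimum \cite{Kadota18}, and a factor of two also holds under general interference constraints \cite{TalakInt}. Slotted ALOHA loses a factor of about $2e$ against scheduling \cite{Kaul17}. Scheduling in front of a lossy network with forward and feedback delays is treated, within a stochastic model, in \cite{Zhao25}.

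The closest work without statistical assumptions is \cite{Banerjee20,Sinha22}. There, an adversary switches the channel of each user on and off separately, packets are not reordered, and the competitive ratio grows at least linearly with the number of users. A network behind an access point is different, since all nodes share it and it can hold packets for any length of time.

\subsection{Contribution}
We take the architecture of \cite[Sec.~V]{Kosta18} and allow an arbitrary sequence of delays and losses, common to all nodes and independent of the random choices of the policy. Against a benchmark that knows this sequence, we obtain the following results.
\begin{itemize}
\item For equal weights, the age under uniformly random scheduling is stochastically smaller than $M$ times the age under any schedule, for one explicit random variable $M$. No feedback-free policy has a better worst-case ratio for any moment (Theorem~\ref{thm:equal}).
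\item For the average age with any weights, some memoryless policy is optimal among feedback-free policies (Theorem~\ref{thm:memoryless}). The optimal ratio for the worst weights is $(2+o(1))\ln N/\ln\ln N$, and we give explicit probabilities that achieve it (Theorem~\ref{thm:weighted}).
\item For every weight vector, one convex--concave program determines the optimal ratio for the average age within a factor of six, with or without acknowledgements (Theorem~\ref{thm:ack}).
\end{itemize}
Node-specific stationary paths and Bernoulli arrivals are treated in Section~\ref{sec:ext}.

Two ingredients have precedents. Comparing independent choices with arbitrarily correlated ones is the idea behind the correlation gap \cite{Agrawal12}. Here that idea would only control the probability that the age is \emph{below} a deadline, and bounding the age itself requires a comparison across time scales. The choice of scale in Appendix~\ref{app} is a standard martingale argument, close to those used in selective prediction \cite{Drucker13,Qiao19}.

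\section{System Model}
There are $N\ge2$ source nodes, an access point, and a destination. A \emph{schedule} for the horizon $T$ is a sequence $X_1,\dots,X_T$ in $\{0,1,\dots,N\}$. If $X_u=i\geq1$, node $i$ hands the access point an update with timestamp $u$. The value $0$ denotes an idle slot or a collision.

A \emph{network} is a sequence $d_u\in\{1,2,\dots\}\cup\{\infty\}$. The update of slot $u$ reaches the destination at time $u+d_u$, and it is lost if $d_u=\infty$. The age of node $i$ is
\[
\Delta_i(t)=t-\max\bigl(\{0\}\cup\{u: X_u=i,\ u+d_u\le t\}\bigr).
\]
For weights $w_i>0$ with sum $W$, and for $\alpha>0$, the cost of the schedule is
\[
C_\alpha=\frac1T\sum_{t=1}^T\sum_{i=1}^N w_i\,\Delta_i(t)^\alpha .
\]

A policy $\pi$ may be randomized and may know $T$ and the weights. We distinguish three classes.
\begin{itemize}
\item \emph{Acknowledged}: $X_u$ may depend on all receptions at the destination up to time $u$.
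\item \emph{Feedback-free}: the law of the schedule does not depend on the network.
\item \emph{Memoryless}: the $X_u$ are i.i.d.\ with $\PP(X_u=i)=\rho_i$, for a vector $\rho$ in $\mathcal S=\{\rho\ge0:\sum_{i=1}^N\rho_i\le1\}$.
\end{itemize}
The \emph{competitive ratio} of $\pi$ is
\[
R_\alpha(\pi)=\sup_{T,\,d}\ \frac{\E[C_\alpha(\pi)]}{\min_\sigma C_\alpha(\sigma)},
\]
where $\sigma$ ranges over all schedules and may depend on $d$. We omit $\alpha$ when $\alpha=1$. The infimum of $R(\pi)$ is denoted by $\Rf(w)$ for feedback-free policies and by $\Ra(w)$ for acknowledged policies.

A bound that holds for every $d$ also holds in expectation for every random network that is independent of the randomness of the policy. This covers the geometric delays of \cite{Kosta18}, as well as heavy-tailed, correlated, and nonstationary delays.

\section{Age of Information Analysis}

\subsection{Upper Bounds for Memoryless Policies}
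For integers $0\le x<t$, define
\[
G(t,x)=\{u\ge t-x:\ u+d_u\le t\},\quad n(t,x)=|G(t,x)|.
\]
These quantities depend only on the network. We have $\Delta_i(t)>x$ if and only if $x<t$ and node $i$ owns no slot of $G(t,x)$. Hence, a node that owns each slot independently with probability $p$ satisfies
\begin{equation}
\PP(\Delta_i(t)>x)=(1-p)^{n(t,x)},\qquad x<t.
\label{eq:tail}
\end{equation}
Its expected average age is the convex function
\[
a(p)=\frac1T\sum_{0\le x<t\le T}(1-p)^{n(t,x)} .
\]

For $0\le q<1$, let $M_q$ be a random variable, independent of everything else, with
\[
\PP(M_q=m)=m(1-q)^2q^{m-1},\qquad m\ge1.
\]
Its mean is $(1+q)/(1-q)$. For real $y\ge0$,
\begin{equation}
q^y\le\sum_{m\ge1}(1-q)^2q^{m-1}(m-y)^+ ,
\label{eq:mix}
\end{equation}
with equality at the integers. The equality follows by summing the series. Between integers, the right side is linear and the left side is convex.

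The first lemma says that if some schedule keeps the ages small, then few windows contain few deliveries.

\begin{lemma}\label{lem:window}
Let $\sigma$ be any schedule, and let $m_1,\dots,m_N$ be nonnegative integers with sum $K$. For every integer $x\ge0$,
\[
\sum_{t=x+1}^T\bigl(K-n(t,x)\bigr)^+\le\sum_i m_i\,\#\{t\le T: m_i\Delta^\sigma_i(t)>x\}.
\]
\end{lemma}
\begin{proof}
Let $n_i(t,x)$ count the slots of $G(t,x)$ owned by node $i$. Since $(K-n)^+\le\sum_i(m_i-n_i)^+$, it suffices to treat one node with $m=m_i\ge1$. Put $\delta=\lfloor x/m\rfloor$. For $t>x$, the sets
\begin{equation}
G(t-k\delta,\delta),\qquad k=0,\dots,m-1,
\label{eq:split}
\end{equation}
are defined, because $t-k\delta>\delta$. The $k$th set lies in $[t-(k+1)\delta,\,t-k\delta)$, so they are disjoint, and each is contained in $G(t,x)$. Therefore
\[
\bigl(m-n_i(t,x)\bigr)^+\le\sum_{k=0}^{m-1}\mathbf 1\{\Delta_i^\sigma(t-k\delta)>\delta\}.
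\]
Sum over $t$, and note that an integer $\Delta$ exceeds $\lfloor x/m\rfloor$ exactly when $m\Delta>x$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $A_i=\frac1T\sum_t\Delta_i^\sigma(t)$ be the average ages under any schedule $\sigma$. For every nonempty set $I$ of nodes and every $p\in(0,1]$,
\begin{equation}
a(p)\sum_{i\in I}\frac1{A_i}\le\frac2p+|I|.
\label{eq:mean}
\end{equation}
\end{lemma}
\begin{proof}
Let $D=\sum_{i\in I}1/A_i$. For an integer $K\ge1$, put $\theta=(K+|I|)/D$. Then $\sum_{i\in I}\lfloor\theta/A_i\rfloor\ge K$, so there are integers $0\le m_i\le\theta/A_i$, zero outside $I$, with sum $K$. Summing Lemma~\ref{lem:window} over $x$ gives
\[
\frac1T\sum_{0\le x<t\le T}\bigl(K-n(t,x)\bigr)^+\le\sum_i m_i^2A_i\le K\theta .
\]
The equality case of \eqref{eq:mix}, with $q=1-p$, now yields $a(p)\le(\E[M_{1-p}]+|I|)/D$. Finally, $\E[M_{1-p}]=2/p-1$.
\end{proof}

\subsection{Reduction of Feedback-free Policies}
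For the converses we use small continuous-time instances. A \emph{pattern} consists of an integer length $L$ and finitely many packets $j=1,\dots,\nu$, with integer generation and reception times $1\le s_j\le r_j\le L-1$. Different packets may have the same times. An \emph{assignment} $\sigma$ gives each packet an owner in $\{0,\dots,N\}$. The age of node $i$ at the real time $y\in[0,L)$ is
\[
y-\max\bigl(\{0\}\cup\{s_j:\sigma(j)=i,\ r_j\le y\}\bigr).
\]
Let $\widetilde C_\alpha(\sigma)$ be the average over $[0,L)$ of the weighted sum of the $\alpha$th powers of these ages. Let $\widetilde C_\alpha(\rho)$ be its expectation when the owners are drawn independently from $\rho$.

\begin{lemma}\label{lem:stretch}
For every feedback-free policy $\pi$ there is a vector $\rho\in\mathcal S$ such that
\[
\widetilde C_\alpha(\rho)\le R_\alpha(\pi)\,\widetilde C_\alpha(\sigma)
\]
for all patterns, assignments $\sigma$, and $\alpha>0$. The vector $\rho$ is the limit, along a sequence of horizons, of the expected fractions of slots that $\pi$ gives to the nodes.
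\end{lemma}
\begin{proof} The proof is given in Appendix~\ref{app}. \end{proof}

\begin{theorem}\label{thm:memoryless}
For every weight vector $w$, the ratio $\Rf(w)$ is attained by a memoryless policy.
\end{theorem}
\begin{proof}
Let $\pi$ be feedback-free, and take $\rho$ from Lemma~\ref{lem:stretch}. Given $T$ and $d$, form the pattern of length $T$ that has a packet $(s,r)=(u,u+d_u-1)$ for every $u$ with $u+d_u\le T$. On $[t-1,t)$, the age of node $i$ in this pattern has average $\Delta_i(t)-\frac12$. For an optimal schedule $\sigma$, we obtain
\[
R(\pi)\ge\frac{\E[C(\rho)]-W/2}{C(\sigma)-W/2}\ge\frac{\E[C(\rho)]}{C(\sigma)},
\]
because $\E[C(\rho)]\ge C(\sigma)\ge W$. Thus $R(\rho)\le R(\pi)$. As a supremum of continuous functions, $R(\rho)$ is lower semicontinuous, so it has a minimum on $\mathcal S$.
\end{proof}

\section{Identical Source Nodes}
In this section all weights are equal. We first prove a general statement and then turn to the three access policies of \cite{Kosta18}.

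\begin{theorem}\label{thm:equal}
Let $0<p\le1/N$ and $q=(1-p)^N$. Let $\pi_p$ be the memoryless policy with $\rho_i=p$ for all $i$.
\begin{enumerate}
\item[(a)] For every network, horizon, schedule $\sigma$, and nondecreasing function $\varphi\ge0$,
\[
\sum_{i,t}\E\bigl[\varphi(\Delta_i^{\pi_p}(t))\bigr]\le\sum_{i,t}\E\bigl[\varphi(M_q\Delta_i^\sigma(t))\bigr].
\]
\item[(b)] Every feedback-free policy $\pi$ with $\PP(X_u\ne0)\le Np$ for all slots and horizons has $R_\alpha(\pi)\ge\E[M_q^\alpha]$.
\end{enumerate}
In particular, $R_\alpha(\pi_p)=\E[M_q^\alpha]$ for every $\alpha>0$.
\end{theorem}
\begin{proof}
(a) Use \eqref{eq:tail}, then \eqref{eq:mix} with $y=n(t,x)/N$, and then Lemma~\ref{lem:window} with all $m_i=m$. For every integer $x\ge0$,
\begin{align*}
\sum_{i,t}\PP(\Delta_i^{\pi_p}(t)&>x)=N\sum_{t>x}q^{n(t,x)/N}\\
&\le\sum_{m\ge1}(1-q)^2q^{m-1}\sum_{t>x}\bigl(mN-n(t,x)\bigr)^+\\
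&\le\sum_{m\ge1}\PP(M_q=m)\sum_{i,t}\mathbf 1\{m\Delta^\sigma_i(t)>x\}.
\end{align*}
This is the claimed stochastic order.

(b) The vector $\rho$ of Lemma~\ref{lem:stretch} satisfies $\sum_i\rho_i\le Np$. Take the pattern with $N$ packets at each of the times $s=r=1,\dots,L-1$. If every node owns one packet at each time, then its age is distributed as a uniform variable $U$ on $[0,1)$.

Under $\rho$, a uniformly chosen node is missed at $k$ given times with probability $\frac1N\sum_i(1-\rho_i)^{Nk}$, which is at least $q^k$ by convexity. Hence
\[
\liminf_{L\to\infty}\widetilde C_\alpha(\rho)\ge W\,\E[(Y+U)^\alpha],
\]
where $Y$ is an independent integer variable with $\PP(Y\ge k)=q^k$. Both $Y+U$ and $M_qU$ have density $(1-q)q^k$ on $(k,k+1)$. Dividing by $W\,\E[U^\alpha]$ gives the claim.
\end{proof}

\subsection{Round-robin Scheduled Access}
If the network neither loses nor reorders packets, round-robin is optimal, since the $N$ freshest received updates belong to different nodes. In the worst case, however, it fails, and every other deterministic policy also performs poorly.

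\begin{proposition}
Round-robin has $R=\infty$. Every deterministic policy, even an acknowledged one, has $R\ge N$.
\end{proposition}
\begin{proof}
For round-robin, lose the slots of node~1 and give all other slots delay one. Node~1 has average age $(T+1)/2$. Cycling through the surviving slots keeps all ages at most $2N+1$.

For a deterministic policy, use $L$ frames of $P>N^2$ slots. In each frame, run the policy for $N^2$ slots without any reception. One of the $N+1$ symbols occurs at least $N$ times in these slots. Deliver $N$ slots carrying that symbol immediately afterwards, and lose the rest of the frame. Since the policy is deterministic, this defines a fixed network.

The policy refreshes at most one node per frame. From frame $N$ on, the $k$th smallest age at position $v$ of a frame is therefore at least $(k-1)P+v-N^2$. The average over $k$ and $v$ is at least $NP/2-N^2$. A schedule that refreshes every node in each frame has average age at most $(P+1)/2+N^2$. Let $L,P\to\infty$.
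\end{proof}

\subsection{Work-conserving Scheduled Access}
When every node has a packet, the work-conserving scheduler of \cite{Kosta18} selects a node uniformly at random. This is $\pi_{1/N}$, and the condition in Theorem~\ref{thm:equal}(b) is then vacuous.

\begin{corollary}
For every $N\ge2$ and $\alpha>0$, the policy $\pi_{1/N}$ minimizes $R_\alpha$ among all feedback-free policies. In particular,
\[
\Rf=\frac{1+(1-1/N)^N}{1-(1-1/N)^N},
\]
which increases from $5/3$ to $(e+1)/(e-1)\approx2.164$.
\end{corollary}

\subsection{Random Access}
Suppose that the nodes use a collision channel, receive no feedback of any kind, and run independent copies of one randomized rule, which may have memory. In a given slot they transmit independently with a common probability $z$. Thus $\PP(X_u\neq0)=Nz(1-z)^{N-1}$, which is largest at $z=1/N$.

\begin{corollary}
Among these protocols, slotted ALOHA with access probability $1/N$ minimizes $R_\alpha$ for every $\alpha>0$. Its ratio is given by Theorem~\ref{thm:equal} with $p=\frac1N(1-\frac1N)^{N-1}$. For $\alpha=1$, it tends to $\coth(1/(2e))\approx5.498$ as $N\to\infty$.
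\end{corollary}

In large systems, arbitrary delays and losses thus raise the familiar factors $2$ and $2e\approx5.437$ only to $2.164$ and $5.498$, although the benchmark now knows the future.

\section{Weighted Source Nodes and Feedback}
From now on $\alpha=1$. Two of the lower bounds use the \emph{unit pattern} of length $L$, which has one packet at each time $s=r=1,\dots,L-1$. A node that owns each packet independently with probability $p$ has expected average age
\begin{equation}
\tilde a_L(p)=\frac12+\sum_{k=1}^{L-1}\Bigl(1-\frac kL\Bigr)(1-p)^k\ge\frac1p-\frac1{Lp^2}-\frac12 .
\label{eq:unit}
\end{equation}
The inequality follows by extending the sum to all $k\geq1$. The function $\tilde a_L$ is convex and nonincreasing.

\subsection{Policies without Feedback}
\begin{proposition}
For every $N$ there are weights for which the memoryless policy with $\rho_i\propto\sqrt{w_i}$ has $R\ge\lfloor N^{1/3}\rfloor/3$.
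\end{proposition}
\begin{proof}
Let $w_1=1$, $w_i=N^{-4/3}$ for $i\ge2$, and $L=\lfloor N^{1/3}\rfloor$. Giving the whole unit pattern to node~1 costs at most $\frac12+N^{-1/3}L/2\le1$. The square-root rule has $\rho_1\le1/L$, so
$\tilde a_L(\rho_1)\ge\frac12+\sum_{k=1}^{L-1}(1-k/L)^2\ge L/3$.
Apply Lemma~\ref{lem:stretch}.
\end{proof}

The remedy is to apply the square-root rule only among nodes of comparable rank.

\begin{theorem}\label{thm:weighted}
As $N\to\infty$,
\[
\sup_w\Rf(w)=(2+o(1))\frac{\ln N}{\ln\ln N}.
\]
The upper bound is achieved by the memoryless policy \eqref{eq:policy}.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Order the nodes so that $w_1\ge\dots\ge w_N$. Let $h=\lfloor\log_2N\rfloor+1$, fix an integer $\ell\ge1$, and put $H=h+\ell-1$. For the $H$ indices $j=1-\ell,\dots,h-1$, define the sets of nodes
\[
I_j=\{i:2^j\le i<2^{j+\ell}\},\quad I_j^+=\{i:2^{j-1}\le i<2^{j+\ell}\}.
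\]
They are nonempty. Each node lies in exactly $\ell$ sets $I_j$ and in at most $\ell+1$ sets $I_j^+$. Let $\bar w_j$ be the largest weight in $I_j$, and set
\[
v_{ij}=\min(w_i,\bar w_j),\qquad Z_j=\sum_{i\in I_j^+}\sqrt{v_{ij}} .
\]
The policy is
\begin{equation}
\rho_i=\frac1H\sum_{j:\,i\in I_j}\frac{\sqrt{w_i}}{Z_j}.
\label{eq:policy}
\end{equation}
Since $v_{ij}=w_i$ on $I_j$, these probabilities sum to at most one.

For $j\ge1$, the set $I_j^+\setminus I_j$ has $2^{j-1}$ nodes, all with $v_{ij}=\bar w_j$. For $j\le0$, we have $|I_j^+|<2^\ell$ and $Z_j\ge\sqrt{\bar w_j}$. In both cases,
\begin{equation}
|I_j^+|\sum_{i\in I_j}w_i\le|I_j^+|\sqrt{\bar w_j}\,Z_j\le2^{\ell+1}Z_j^2 .
\label{eq:guard}
\end{equation}

Fix a network and a schedule $\sigma$ with average ages $A_i$, and let $V_j=\sum_{i\in I_j^+}v_{ij}A_i$. The Cauchy--Schwarz inequality gives $\sum_{i\in I_j^+}1/A_i\ge Z_j^2/V_j$. By Lemma~\ref{lem:mean},
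\begin{equation}
a(p)\le\frac{V_j}{Z_j^2}\Bigl(\frac2p+|I_j^+|\Bigr),\qquad 0<p\le1 .
\label{eq:local}
\end{equation}
The probability $\rho_i$ is the average of the $\ell$ numbers $p_{ij}=\ell\sqrt{w_i}/(HZ_j)\le1$. Convexity of $a$, followed by \eqref{eq:local} and \eqref{eq:guard}, gives
\begin{align*}
\sum_iw_i\,a(\rho_i)&\le\frac1\ell\sum_j\sum_{i\in I_j}w_i\,a(p_{ij})\\
&\le\frac1\ell\Bigl(\frac{2H}\ell+2^{\ell+1}\Bigr)\sum_jV_j\\
&\le\Bigl(1+\frac1\ell\Bigr)\Bigl(\frac{2H}\ell+2^{\ell+1}\Bigr)C(\sigma).
\end{align*}
For large $N$, take $\ell=\lfloor\log_2h-2\log_2\log_2h\rfloor$. The factor is then $(2+o(1))h/\log_2h$, as required.

\emph{Lower bound.} For an integer $J$, put $g=\lceil\ln J\rceil$, $\beta=g^2J$, and $\gamma=g^4J$. Take the largest $J$ with $2\gamma^J<N$, so that $J\sim\ln N/\ln\ln N$. For $j\le J$, class $j$ has $N_j=\gamma^j$ nodes, and the remaining nodes form class $J+1$. Each class $j$ has total weight $W_j=\beta^{-j}$, divided equally among its nodes. Thus $N_jW_j=g^{2j}$ for $j\le J$.

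Let $\pi$ be feedback-free, and take $\rho$ from Lemma~\ref{lem:stretch}. Some class $j\le J$ has total probability at most $1/J$. Use the unit pattern of length $L=gJN_j$. By convexity and \eqref{eq:unit},
\[
\widetilde C(\rho)\ge W_j\,\tilde a_L\Bigl(\frac1{JN_j}\Bigr)\ge(1-o(1))\,Jg^{2j}.
\]

Define $\sigma$ as follows. If $g^v$ is the largest power of $g$ dividing $t$ and $v<j$, packet $t$ goes to class $j-v$. Within a class, the nodes take turns. Class $j-v$ owns $g-1$ out of any $g^{v+1}$ consecutive packets. Each of its nodes therefore has gaps of length at most
\[
g^{v+1}\lceil N_{j-v}/(g-1)\rceil=(1+o(1))\,g^vN_{j-v},
\]
uniformly in $v$, and average age at most half this length. The classes above $j$ have age at most $L$ and total weight at most $2W_j/\beta$. Hence
\[
\widetilde C(\sigma)\le\frac{1+o(1)}2\sum_{v\ge0}g^{2j-v}+\frac{2g^{2j}}g=\Bigl(\frac12+o(1)\Bigr)g^{2j}.
\]
Lemma~\ref{lem:stretch} gives $R(\pi)\ge(2-o(1))J$.
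\end{proof}

\subsection{Policies with Acknowledgements}
For $A\in(0,\infty)^N$ and $p\in[0,1]$, define
\[
\psi_A(p)=\max\Bigl\{\sum_k\frac{y_k}{A_k}:\ 0\le y_k\le p,\ \sum_ky_k\le1\Bigr\}.
\]
If the nodes are labeled so that $A_1\le\dots\le A_N$, the maximum is attained by
\begin{equation}
y_k=\min(1,kp)-\min(1,(k-1)p).
\label{eq:greedy}
\end{equation}
Let $\mathcal A=\{A>0:\sum_iw_iA_i=1\}$, and put
\[
\Phi(\rho,A)=\sum_i\frac{w_i}{\psi_A(\rho_i)},\qquad
\kappa(w)=\min_{\rho\in\mathcal S}\sup_{A\in\mathcal A}\Phi(\rho,A).
\]
Since $\psi_A(1/N)\ge1/(NA_i)$ for every $i$, we have $\kappa(w)\le N$.

The function $\psi_A$ is concave, so $\Phi$ is convex in $\rho$. For $p>0$, $1/\psi_A(p)$ is a minimum of multiples of weighted harmonic means of $A$, so $\Phi$ is concave in $A$. Sion's theorem \cite{Sion58} permits the exchange of $\min$ and $\sup$ for a continuous function that is quasiconvex in a variable ranging over a compact convex set and quasiconcave in a variable ranging over a convex set. We apply it to $\arctan\Phi$, which accommodates the value $\infty$, and obtain
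\begin{equation}
\kappa(w)=\sup_{A\in\mathcal A}\min_{\rho\in\mathcal S}\Phi(\rho,A).
\label{eq:dual}
\end{equation}

\begin{theorem}\label{thm:ack}
For every $N\ge2$ and every weight vector $w$,
\[
\tfrac12\kappa(w)\le\Ra(w)\le\Rf(w)\le3\kappa(w).
\]
The first inequality holds even for networks that never reorder and delay each surviving packet by at most $N$ slots. Consequently, $\sup_w\Ra(w)=\Theta(\ln N/\ln\ln N)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $A$ be the average ages under any schedule $\sigma$, labeled in increasing order. Apply \eqref{eq:mean} to $I=\{1,\dots,k\}$ for $k=1,\dots,N$, and interpolate linearly to the real value $k=\min(1/p,N)$. By \eqref{eq:greedy}, the interpolated sum of the $1/A_i$ equals $\psi_A(p)/p$. Thus $a(p)\le3/\psi_A(p)$. The function $\Phi$ is homogeneous of degree one in $A$, so a minimizer $\rho$ in the definition of $\kappa$ has
\[
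\E[C(\rho)]\le3\Phi(\rho,A)\le3\kappa(w)\,C(\sigma).
\]

\emph{Lower bound.} Fix $A\in\mathcal A$, labeled in increasing order, and $0<c\le A_1$. Divide the horizon $T=Lb$ into $L$ rounds of $b\ge N$ slots. Independently in each round, draw $K\in\{0,\dots,N\}$ with $\PP(K\ge k)=c/A_k$ for $1\le k\le N$, and select a uniformly random set of $K$ slots. These slots are delivered together right after the round, and the others are lost. With $b=N$, the network has the stated properties.

A schedule that knows the network gives the $k$th selected slot of each round to node $k$. At any time, the expected age of that node is at most $b(1+A_k/c)$. The expected cost is therefore at most $b(W+1/c)$.

An acknowledged policy learns nothing about a round until the round is over. If it gives $z$ slots of a round to node $i$, that node owns a selected slot with conditional probability at most
\[
\E[\min(1,Kz/b)]=c\,\psi_A(z/b),
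\]
by the union bound and \eqref{eq:greedy}. Let $F_i$ be the number of rounds in which this happens, and let $\rho_i$ be the expected fraction of slots given to node $i$. By concavity, $\E[F_i]\le Lc\,\psi_A(\rho_i)$.

The horizon splits into at most $F_i+1$ intervals on which $\Delta_i$ grows by one per slot. Hence $\sum_t\Delta_i(t)\ge T^2/(2(F_i+1))$, and Jensen's inequality gives
\[
\E[C(\pi)]\ge\frac b2\sum_i\frac{w_i}{c\,\psi_A(\rho_i)+1/L}.
\]
Let $L\to\infty$ along a subsequence on which $\rho$ converges. We obtain
\[
R(\pi)\ge\frac{\min_{\rho\in\mathcal S}\Phi(\rho,A)}{2(1+cW)} .
\]
Now let $c\to0$ and use \eqref{eq:dual}. The last statement follows from Theorem~\ref{thm:weighted}.
\end{proof}

The growth of $\Ra$ is caused by delay. With losses alone, acknowledgements give a constant ratio, through an index rule of the type studied in \cite{Kadota18}.

\begin{proposition}\label{prop:index}
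If all $d_u\in\{1,\infty\}$, the acknowledged policy that serves a node maximizing $w_i\Delta_i(u)^2$ has cost $C\le(1+\sqrt2)^2C(\sigma)$ for every schedule $\sigma$.
\end{proposition}
\begin{proof}
A surviving slot $u$ that the policy gives to node $i$ closes a run of ages $1,\dots,\Delta_i(u)$. The sum of $\max_iw_i\Delta_i(u)^2$ over the surviving slots is therefore at most $2TC$.

Let $u_{i1}<u_{i2}<\cdots$ be the surviving slots of node $i$ under $\sigma$, and put $u_{i0}=0$ and $\Delta_i(0)=0$. Let $Y_{ik}$ be the distance from $u_{ik}$ to the next such slot, or to $T$. Then $\sum_{i,k}w_iY_{ik}^2\le2TC(\sigma)$. During the $Y_{ik}$ slots after $u_{ik}$, we have $\Delta_i\le\Delta_i^\sigma+\Delta_i(u_{ik})$. No slot has two owners, so the Cauchy--Schwarz inequality gives
\[
C\le C(\sigma)+\frac1T\sum_{i,k}w_iY_{ik}\Delta_i(u_{ik})\le C(\sigma)+2\sqrt{C(\sigma)\,C}.
\]
Solving for $C$ proves the claim.
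\end{proof}

\section{Fading and Packet Management}\label{sec:ext}

\subsection{Node-specific Channels and Paths}
Nodes may experience different fading or use different routes. If their delay sequences are stationary, memoryless policies remain competitive, node by node, with every feedback-free policy.

\begin{proposition}
Let node $i$ have its own stationary random sequence of delays and losses, independent of the schedule. Let a feedback-free policy $\pi$ give this node an expected fraction of slots that tends to $p>0$ as $T\to\infty$. Under a memoryless policy with $\rho_i=p$, the long-run expected average age of node $i$ is at most $(e+1)/(e-1)$ times the lower limit of its expected average age under $\pi$.
\end{proposition}
\begin{proof}
The law of the set $G(t,x)-t$ does not depend on $t>x$. Let $n_x$ denote its size. Condition on this set, use the union bound, and average over $t$. This gives
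\[
\liminf_{T\to\infty}\frac1T\sum_t\PP(\Delta_i^\pi(t)>x)\ge\E[(1-pn_x)^+]=:f(x).
\]
By Fatou's lemma, the lower limit of the expected average age under $\pi$ is at least $\sum_xf(x)$. The disjoint sets \eqref{eq:split} and stationarity give $\E[(m-pn_x)^+]\le mf(\lfloor x/m\rfloor)$. By \eqref{eq:mix} with $q=1/e$,
\[
\E[(1-p)^{n_x}]\le\E[e^{-pn_x}]\le\E\bigl[f(\lfloor x/M_{1/e}\rfloor)\bigr].
\]
The sum of the right side over $x$ is $\E[M_{1/e}]\sum_xf(x)$.
\end{proof}

\subsection{Bernoulli Arrivals}
As in \cite{Kosta18}, let updates arrive at node $i$ according to a Bernoulli process of rate $\lambda_i>0$, independent of the network. Under any queue discipline, a packet sent in slot $u$ has timestamp at most $u$. The ages are therefore at least those of our model under the same schedule.

Conversely, let each node keep only its newest packet and send it whenever it is scheduled, even if that packet was sent before. If the schedule is independent of the arrivals, the freshest received packet was generated on average at most $(1-\lambda_i)/\lambda_i$ slots before its latest successful transmission.

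All our upper bounds on the average age thus hold with the additive term $\sum_iw_i(1-\lambda_i)/\lambda_i$. The benchmark schedule may also know the arrivals.

For $\alpha=1$, the lower bounds in Theorems~\ref{thm:equal}--\ref{thm:ack} also remain valid, even when an additive constant is allowed. A policy that observes the source queues is simply a randomized policy in our model. Moreover, the ages in our constructions can be made arbitrarily large, by increasing $T$ in Appendix~\ref{app} and $b$ in Theorem~\ref{thm:ack}.

\section{Summary}
We have characterized the worst-case AoI of multiaccess in front of a shared network whose delays and losses are arbitrary but fixed in advance. For identical nodes without feedback, uniformly random scheduling is exactly optimal for every moment, and its average age is within a factor $2.164$ of any schedule. For weighted nodes, memoryless policies remain optimal without feedback, and the worst-case ratio is $(2+o(1))\ln N/\ln\ln N$. End-to-end acknowledgements improve the optimal ratio by at most a factor of six. The exact ratio with acknowledgements remains open, even for identical nodes.

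\appendices
\section{Proof of Lemma~\ref{lem:stretch}}\label{app}
Choose a subsequence of the horizons $T=n!$ along which the expected slot fractions of $\pi$ converge, and call the limit $\rho$. Fix a pattern with $\nu$ packets, an assignment $\sigma$, and $\alpha>0$. We may assume that $R_\alpha(\pi)<\infty$. Fix integers $P>\nu$ and $S\ge1$, and let $Q=LP$. Take $T$ so large that $T/Q^S$ is an integer greater than $N$.

\emph{Choice of scale.} For $k=0,\dots,S$, divide the horizon into $Q^k$ equal intervals. Draw a uniform slot, independent of the schedule $X$. Let $f_k\in\mathbb R^{N+1}$ be the empirical distribution of $X$ over the level-$k$ interval containing this slot. Given $X$, the sequence $(f_k)$ is a martingale with $\|f_k\|_2\le1$. Its increments are orthogonal, so some $k<S$ satisfies
\begin{equation}
\E\|f_{k+1}-f_k\|_2^2\le1/S .
\label{eq:scale}
\end{equation}
Call the level-$k$ intervals \emph{blocks}, and the level-$(k+1)$ intervals \emph{cells}. Each block has cells $1,\dots,Q$, of a common length $b>N$.

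\emph{The network.} Construct each block independently, and independently of $X$. Its first $N$ slots have delay one. For each packet $j$ of the pattern, select a uniform slot in cell $s_jP+j$, and deliver it right after cell $r_jP+\nu$. All other slots are lost. The selected slots lie in distinct cells other than the first, and they are delivered within the block.

Measure time from the start of the block, in units of $Pb$ slots. The generation and reception times of the selected slots are within $(\nu+1)/P$ of those in the pattern. Those of the first $N$ slots are within $1/P$ of zero. Let $\tau$ be the assignment formed by the owners of the selected slots. There is then a sequence $\varepsilon_P\to0$, depending only on the pattern, $w$, and $\alpha$, with the following two properties.

First, under any schedule, the average cost in the block is at least $(Pb)^\alpha(\widetilde C_\alpha(\tau)-\varepsilon_P)$. Indeed, selected slots are received no earlier than in the pattern, and every other received packet has timestamp at most $1/P$. Each age is thus at least its value in the pattern minus $(\nu+1)/P$.

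Second, if the first $N$ slots of every block go to distinct nodes, the average cost in the block is at most $(Pb)^\alpha(\widetilde C_\alpha(\tau)+\varepsilon_P)$. All ages are then at most $L+1$. Outside a set of times of length at most $(\nu+1)^2/P$, they are within $(\nu+1)/P$ of their values in the pattern.

In particular, for every realization of the network, the optimal cost is at most $(Pb)^\alpha(\widetilde C_\alpha(\sigma)+\varepsilon_P)$.

\emph{The cost of $\pi$.} Given $X$, the owners $\tau(j)$ in a block are independent, and each follows the empirical distribution of its cell. Replace these distributions by that of the block. For a fixed cell position, the squared Euclidean distance between the two has mean at most $Q/S$ over $X$ and the blocks, by \eqref{eq:scale}. The mean change in the law of $\tau$ is therefore at most $\nu\sqrt{(N+1)Q/S}$ in total variation. Since $0\le\widetilde C_\alpha\le WL^\alpha$,
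\[
\frac{\E[C_\alpha(\pi)]}{(Pb)^\alpha}\ge\E[\widetilde C_\alpha(f_k)]-\varepsilon_P-WL^\alpha\nu\sqrt{\frac{(N+1)Q}S}.
\]
As in \eqref{eq:tail}, $\widetilde C_\alpha(f)$ is a nonnegative combination of the functions $(1-f_i)^m$ with integers $m\ge0$, so it is convex in $f$. Hence $\E[\widetilde C_\alpha(f_k)]\ge\widetilde C_\alpha(\E[f_k])$. The vector $\E[f_k]$ consists of the expected slot fractions, whichever $k$ was chosen.

Average the defining inequality of $R_\alpha(\pi)$ over the network. Letting $T\to\infty$ along the subsequence, and then $S\to\infty$, gives
\[
\widetilde C_\alpha(\rho)-\varepsilon_P\le R_\alpha(\pi)\bigl(\widetilde C_\alpha(\sigma)+\varepsilon_P\bigr).
\]
Letting $P\to\infty$ completes the proof. \hfill$\square$

\end{document}
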